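\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\title{Step-down Dunnett tests control directional errors in a $K$-armed randomized experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to decide, with simultaneous confidence, which arms of a randomized experiment help and which harm in data-driven subgroups. Two-sided step-down tests reach more decisions than simultaneous intervals do, but their usual guarantee does not cover the signs they report. We prove that the step-down Dunnett test makes a false rejection or a wrong sign declaration with probability at most $\alpha$. This holds at every level $\alpha$, for any number of arms and subgroups and any allocation, with variances that are known or are estimated within each subgroup. The key is a decomposition of an arbitrary Gaussian vector: conditionally on auxiliary information, each coordinate either has mean exactly zero, or has a mean of the correct sign and no noise of its own. The decomposition also shows that the step-down max-$T$ test controls directional errors whenever the inverse correlation matrix is diagonally dominant, and that an explicit correction of its critical values does so under every correlation matrix. We give an accompanying sample size rule.
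\end{abstract}

\tableofcontents

\section{Introduction}

A randomized experiment with $K$ arms is usually run in order to act on it: in each subgroup of the population, we adopt an arm that beats the control and retire an arm that loses to it. What must be right is therefore a list of signs. \citet{ruiz} plans such an experiment by asking for a simultaneous margin of error on the counterfactual means in the leaves of a learned partition. Every estimated effect that exceeds its margin then has a trustworthy sign.

A fixed margin is wasteful for this purpose, because comparisons that have already been decided continue to inflate it. Step-down tests remove the decided comparisons and recompute the critical value from those that remain \citep{holm,marcus}. For comparisons with a control, this gives the step-down version of the test of \citet{dunnett}; see \citet{naik} and \citet{dunnetttamhane}. For general correlated statistics, it gives the max-$T$ method of \citet{westfallyoung} and \citet{romanowolf}. These tests control the probability of rejecting an effect that is exactly zero. The proof of that fact says nothing about reporting a harmful arm as helpful, which is called a \emph{directional error}.

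The gap is not a formality. \citet{shaffer} showed that a step-down test can fail to control directional errors even for independent Cauchy statistics, and she proved control for independent statistics under conditions that include the normal case. \citet{liu}, \citet{finner} and \citet{sarkar} treated further procedures, mainly for independent statistics or for statistics that are dependent only through a shared variance estimate. \citet{guoromano} obtained results under other forms of dependence by changing the procedure, and \citet{westfallbretz} examined the question numerically. To our knowledge, the basic case of several arms sharing one control has remained open; see the discussions in \citet{finner} and \citet{westfallbretz}. The recent counterexample of \citet{dobriban} for the Benjamini--Hochberg procedure is a reminder that guarantees for independent two-sided normal tests need not survive correlation.

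We settle the shared-control case in Proposition \ref{prop:dunnett}, with no restriction on the level or on the allocation. Proposition \ref{prop:general} treats arbitrary correlation. It validates the ordinary max-$T$ test for a broad class of correlation matrices, and a corrected test for all of them.

The key is to reveal the estimation noise gradually, as a Brownian motion, and to stop revealing anything about a comparison once its conditional mean touches zero. A comparison that has been stopped behaves as a true null hypothesis, and the mean of any other comparison has kept its sign. A Gaussian walk that freezes each constraint it meets was used by \citet{lovettmeka} in discrepancy theory, and decomposing a measure along such a walk is an instance of stochastic localization \citep{eldan}. Our contribution is to use it for sign errors and to combine it with a fixed-point argument that handles unequal allocations.

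The rest of this section sets up the model and the procedure. Section \ref{sec:main} states the key lemma, the main results and the sample size rule. Section \ref{sec:examples} works through several designs, and Section \ref{sec:discussion} says what remains open. All proofs are in Appendix \ref{app:proofs}.

\subsection{Feature space partitioning model for comparisons with a control}

We use the setting of \citet{ruiz}. The arms are $w=1,\dots,K$, and arm $1$ is the control. A map $\ell$ sends baseline features to leaves $l=1,\dots,L$, and it is learned without the outcomes of an honest holdout set \citep{atheyimbens}. Let $\hat\mu_{wl}$ be the mean outcome of the $n_{wl}\geq1$ holdout units in arm $w$ and leaf $l$. By randomization, it is unbiased for
\[
\mu_{wl}=\E[Y(w)\mid \ell(X)=l].
\]
Write $\sigma_{wl}^2$ for the corresponding outcome variance. All probabilities are conditional on the partition and on the arm and leaf of each holdout unit.

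There are $N=(K-1)L$ effects $\tau_j=\mu_{wl}-\mu_{1l}$, indexed by $j=(w,l)$ with $w\geq2$. Define
\[
d_j=\Big(\frac{\sigma_{wl}^2}{n_{wl}}+\frac{\sigma_{1l}^2}{n_{1l}}\Big)^{1/2},\qquad
\theta_j=\frac{\tau_j}{d_j},\qquad
Z_j=\frac{\hat\mu_{wl}-\hat\mu_{1l}}{d_j},\qquad \eps_j=Z_j-\theta_j .
\]
The test statistic is $T_j=Z_j/s_j$, where $s_j$ is the ratio of the estimated standard error to $d_j$. With known variances, $s_j=1$. We relabel the indices as $[N]=\{1,\dots,N\}$.

\subsubsection{The step-down procedure and its inference target}

A \emph{critical function} assigns a number $c(S)\geq0$ to each $S\subseteq[N]$, with $c(S)\leq c(S')$ whenever $S\subseteq S'$. Its step-down procedure computes
\[
S_0=[N],\qquad S_{k+1}=\{j\in S_k:\ |T_j|\leq c(S_k)\},
\]
until the sets stabilize at some $\hat S$. For each $j\notin\hat S$, it declares that $\theta_j$ has the sign of $T_j$. Removing only the largest statistic in each round leads to the same $\hat S$. The event we wish to avoid is
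\[
\err(c)=\{\theta_jT_j\leq0\text{ for some }j\notin\hat S\}.
\]
It contains both the false rejections ($\theta_j=0$) and the directional errors.

Fix $\alpha\in(0,1)$. The \emph{ordinary} critical function is
\begin{equation}\label{eq:q}
q(S)=\inf\Big\{t\geq0:\ \P\Big(\max_{j\in S}|\eps_j|/s_j\leq t\Big)\geq1-\alpha\Big\},
\end{equation}
where a maximum over the empty set is zero. In the model above, $q$ gives the two-sided step-down Dunnett test. For general correlated statistics, it gives the step-down max-$T$ test.

\section{Main result}\label{sec:main}

The main results rest on the following lemma, which applies to any correlation matrix $R$, singular or not. For $\eps\sim\mathcal N(0,R)$ and $S\subseteq[N]$, let
\[
\eps^S=\E\big[\eps\mid(\eps_i)_{i\in S}\big]\in\mathbb R^N,\qquad R^S=\cov(\eps^S).
\]
Thus $\eps^S_j=\eps_j$ for $j\in S$, and the other coordinates are regressions on these. We write $A\preceq B$ when $B-A$ is positive semidefinite.

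\begin{lemma}[Exact nulls and correct signs]\label{lem:key}
For every $\theta\in\mathbb R^N$ there is a probability space carrying a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable set $U\subseteq[N]$, a $\mathcal G$-measurable vector $m$, and a random vector $\eta$, such that:
\begin{enumerate}
\item $m+\eta\sim\mathcal N(\theta,R)$;
\item $m_j=0$ for $j\in U$, and $\theta_jm_j>0$ for $j\notin U$;
\item given $\mathcal G$, the vector $\eta$ is centered Gaussian with $\cov(\eta\mid\mathcal G)\preceq R^U$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:key} converts a question about signs into a question about true null hypotheses. Given $\mathcal G$, the comparisons in $U$ are null, and they are no noisier than the critical value for $U$ assumes. A comparison outside $U$ can take the wrong sign only through noise that it inherits from $U$. The remaining work is to control this inherited noise.

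\subsection{Some regularity conditions}

We use the standard normal model for comparisons with a control.

\begin{assumption}[Normal means]\label{as:normal}
The means $\hat\mu_{wl}$ are independent, and $\hat\mu_{wl}\sim\mathcal N(\mu_{wl},\sigma_{wl}^2/n_{wl})$ with $\sigma_{wl}>0$.
\end{assumption}

\begin{assumption}[Known or leaf-wise estimated variances]\label{as:var}
All comparisons in leaf $l$ have the same $s_j=s_{(l)}$. For each leaf, either $s_{(l)}=1$ or $\nu_ls_{(l)}^2\sim\chi^2_{\nu_l}$ for some $\nu_l\geq1$. The variables $s_{(1)},\dots,s_{(L)}$ are independent of each other and of the means.
\end{assumption}

The first option in Assumption \ref{as:var} allows arbitrary known variances. The second is the usual pooled estimate when the arms within a leaf have normal outcomes with a common variance. The classical unbalanced one-way layout is the case $L=1$.

\subsection{The main result}

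\begin{proposition}[Main Result: Comparisons with a Control]\label{prop:dunnett}
Suppose Assumptions \ref{as:normal} and \ref{as:var} hold. For every $K$, $L$ and $\alpha\in(0,1)$, all sample sizes and all means,
\[
\P\big(\err(q)\big)\leq\alpha .
\]
The same bound holds for every critical function $c\geq q$.
\end{proposition}

The bound for $q$ is attained when all effects are zero. So the signs reported by the step-down Dunnett test are covered by its nominal level, with no change to the test.

Our second result drops the shared-control structure. In it, $Z\sim\mathcal N(\theta,R)$ is any vector of standardized estimates, and $T_j=Z_j/s$ for a single positive variable $s$ independent of $Z$. Define the \emph{corrected} critical values
\begin{equation}\label{eq:qstar}
q^*(S)=\inf\Big\{t\geq0:\ \P\Big(\max_{j\in[N]}|\eps^S_j|/s\leq t\Big)\geq1-\alpha\Big\}.
\end{equation}
In \eqref{eq:q}, a decided comparison is discarded. In \eqref{eq:qstar}, it is replaced by its regression on the undecided ones. Both quantiles can be computed from the same simulated draws of $(\eps,s)$.

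\begin{proposition}[Main Result: Arbitrary Correlation]\label{prop:general}
Let $R$, $\theta$ and $\alpha\in(0,1)$ be arbitrary.
\begin{enumerate}
\item Every critical function $c$ satisfies
\begin{equation}\label{eq:general}
\P\big(\err(c)\big)\leq\max_{S\subseteq[N]}\ \P\Big(|\eps_j^S|>s\,c(S\cup\{j\})\text{ for some }j\in[N]\Big).
\end{equation}
\item The function $q^*$ is a critical function, and $\P(\err(q^*))\leq\alpha$.
\item Suppose that $R$ is invertible and that $\Omega=R^{-1}$ is diagonally dominant, meaning that $\Omega_{jj}\geq\sum_{i\neq j}|\Omega_{ji}|$ for all $j$. Then $q^*=q$, and so $\P(\err(q))\leq\alpha$.
\end{enumerate}
\end{proposition}

\begin{remark}[Size of the correction]\label{rem:size}
We have $q^*([N])=q([N])$, so the corrected test makes every declaration that the single-step simultaneous intervals make. Since $\eps^{\{i\}}_j=R_{ji}\eps_i$, we also have $q^*(\{i\})=q(\{i\})$. The last comparison is therefore tested with no multiplicity adjustment. An older way to protect signs under arbitrary dependence is to step down through the $2N$ one-sided hypotheses \citep{bauer,guoromano}. There, one hypothesis from each pair is never rejected, so even the last critical value adjusts for at least $N$ tests.
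\end{remark}

Proposition \ref{prop:dunnett} does not follow from Proposition \ref{prop:general}. When one large arm accompanies many small ones, diagonal dominance fails, and the inherited noise can exceed the critical value. The proof in Appendix \ref{app:dunnett} shows that this loss is repaid. Before a comparison can be declared with the wrong sign, it passes through a range where it is undecided, and there it raises the critical value for all the others.

\subsection{Learning a feature space partition}

The results hold conditionally on the partition. They therefore apply to any honest way of learning it, such as a policy tree or bins of a predictive score. Running one procedure on all $N$ comparisons protects all leaves simultaneously. \citet{ruiz} also considers the weaker goal of being right in the leaf of one new random individual. For that goal, we run a separate level-$\alpha$ procedure in each leaf, apply Proposition \ref{prop:dunnett} with $L=1$, and average over the new individual's leaf.

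\subsection{Choosing the sample size}

Under Proposition \ref{prop:dunnett}, the declared signs are valid at every sample size. The sample size only determines how many signs are declared. Write $z_u=\Phi^{-1}(1-u)$, where $\Phi$ is the standard normal distribution function.

\begin{proposition}[Sufficient Sample Size]\label{prop:size}
Suppose Assumption \ref{as:normal} holds with known variances $\sigma_{wl}^2\leq\sigma^2$. Let $\delta>0$ and $\beta\in(0,1)$, and suppose that at most $N_0$ effects have $|\tau_j|<\delta$. If
\begin{equation}\label{eq:size}
\min_{w,l}n_{wl}\ \geq\ \frac{4\sigma^2}{\delta^2}\,z^2_{\alpha\beta/(2N(N_0+1))},
\end{equation}
then with probability at least $1-\beta$ the step-down Dunnett test declares the correct sign of every effect with $|\tau_j|\geq\delta$.
\end{proposition}

Given a fixed sample size, \eqref{eq:size} can instead be solved for $\delta$, $K$ or $L$. The rule uses only the Bonferroni bound on $q$. If the planning value of $N_0$ is wrong, power may be lost, but the guarantee on signs is unaffected.

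\section{Worked Examples}\label{sec:examples}

\paragraph{One variance estimate for all leaves.}
Suppose the outcome variance is common to all arms and leaves and is estimated from all of them. Suppose also that the noncontrol arms within each leaf have equal sizes. Then $R$ is block diagonal, and a block of size $k=K-1$ has a constant correlation $\rho\in(0,1)$. The inverse of that block is proportional to $I-a\mathbf 1\mathbf 1^\top$, where $a=\rho/(1+(k-1)\rho)$. Since $ka\leq1$, it is diagonally dominant. Proposition \ref{prop:general} therefore validates the ordinary test.

\paragraph{Nested subgroups.}
With two arms and bins ordered by a predictive score, one often reports the effect in the top bin, the top two bins, and so on. With fixed positive bin weights, these estimates are rescaled partial sums of independent normal variables, so they form a Markov chain. Let $a,b<1$ be the absolute correlations of one statistic with its two neighbors, taking zero for a missing neighbor. The absolute coefficients in its regression on all the other statistics sum to
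\[
\frac{a(1-b^2)+b(1-a^2)}{1-a^2b^2}=\frac{a+b}{1+ab}\leq1 .
\]
These coefficients are $-\Omega_{ji}/\Omega_{jj}$. So $\Omega$ is diagonally dominant, and the ordinary test is again valid.

\paragraph{All pairs of arms.}
For all pairwise comparisons, $R$ is singular and we use $q^*$. View $S$ as a graph on the arms of each leaf. To compute $\eps^S$, subtract from each arm's error the precision-weighted mean error of its connected component, and then form the pairwise differences with their original standardization. Estimates adjusted for covariates are covered by \eqref{eq:qstar} with their own $R$.

\paragraph{A sample size calculation.}
The union bound for the single-step test gives the sufficient size $2\sigma^2(z_{\alpha/(2N)}+z_{\beta/N})^2/\delta^2$. Take $K=3$, $L=512$, $\alpha=0.05$, $\beta=0.1$ and $N_0=0$. The single-step rule asks for about $121\,\sigma^2/\delta^2$ units per arm and leaf, while \eqref{eq:size} asks for about $84\,\sigma^2/\delta^2$. For fixed $\alpha$, $\beta$ and $N_0$, the ratio of the two rules tends to $1/2$ as $N\to\infty$. When $N_0$ is large, the single-step rule can be the smaller one, and it is also sufficient for the step-down test.

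\section{Discussion and Limitations}\label{sec:discussion}

We have not proved that the \emph{ordinary} max-$T$ test controls directional errors under every correlation matrix, and we know of no counterexample. In particular, for all pairwise comparisons our general guarantee concerns $q^*$, and not the classical multiple range tests. For a given invertible $R$, the bound \eqref{eq:general} supplies a criterion that is weaker than diagonal dominance. The ordinary test is valid if, for all nonempty $S$ and all $j\notin S$, the absolute regression coefficients of $\eps_j$ on $(\eps_i)_{i\in S}$ sum to at most $q(S\cup\{j\})/q(S)$.

Proposition \ref{prop:dunnett} allows one variance estimate per leaf. Pooling an estimate across several leaves is covered only through Proposition \ref{prop:general}, and separate variance estimates for the arms of one leaf are not covered. The results are exact in the normal model. With other outcomes they inherit the error of the normal approximation, as does the central limit rule of \citet{ruiz}.

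Finally, the declared signs are those of average effects in the leaves of one honest partition. They do not describe individual effects, and they do not allow the partition to be revised after the holdout outcomes have been seen.

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.

\bibitem[Athey and Imbens(2016)]{atheyimbens}
Athey, S. and Imbens, G. (2016). Recursive partitioning for heterogeneous causal effects. \emph{Proc. Natl. Acad. Sci. USA}, 113:7353--7360.

\bibitem[Bauer et~al.(1986)]{bauer}
Bauer, P., Hackl, P., Hommel, G., and Sonnemann, E. (1986). Multiple testing of pairs of one-sided hypotheses. \emph{Metrika}, 33:121--127.

\bibitem[Dobriban(2026)]{dobriban}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

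\bibitem[Dunnett(1955)]{dunnett}
Dunnett, C.~W. (1955). A multiple comparison procedure for comparing several treatments with a control. \emph{J. Amer. Statist. Assoc.}, 50:1096--1121.

\bibitem[Dunnett and Tamhane(1991)]{dunnetttamhane}
Dunnett, C.~W. and Tamhane, A.~C. (1991). Step-down multiple tests for comparing treatments with a control in unbalanced one-way layouts. \emph{Stat. Med.}, 10:939--947.

\bibitem[Eldan(2013)]{eldan}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569.

\bibitem[Finner(1999)]{finner}
Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.}, 27:274--289.

\bibitem[Guo and Romano(2015)]{guoromano}
Guo, W. and Romano, J.~P. (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference}, 163:21--33.

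\bibitem[Holm(1979)]{holm}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.}, 6:65--70.

\bibitem[Karlin(1968)]{karlin}
Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

\bibitem[Liu(1997)]{liu}
Liu, W. (1997). Control of directional errors with step-up multiple tests. \emph{Statist. Probab. Lett.}, 31:239--242.

\bibitem[Lovett and Meka(2015)]{lovettmeka}
Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44:1573--1582.

\bibitem[Marcus et~al.(1976)]{marcus}
Marcus, R., Peritz, E., and Gabriel, K.~R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63:655--660.

\bibitem[Naik(1975)]{naik}
Naik, U.~D. (1975). Some selection rules for comparing $p$ processes with a standard. \emph{Comm. Statist.}, 4:519--535.

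\bibitem[Pr\'ekopa(1973)]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Romano and Wolf(2005)]{romanowolf}
Romano, J.~P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{J. Amer. Statist. Assoc.}, 100:94--108.

\bibitem[Ruiz(2024)]{ruiz}
Ruiz, G. (2024). Sample size planning for conditional counterfactual mean estimation with a K-armed randomized experiment. arXiv:2403.04039.

\bibitem[Sarkar et~al.(2004)]{sarkar}
Sarkar, S.~K., Sen, P.~K., and Finner, H. (2004). On two results in multiple testing. In \emph{Recent Developments in Multiple Comparison Procedures}, IMS Lecture Notes Monogr. Ser. 47, pages 89--99.

\bibitem[Shaffer(1980)]{shaffer}
Shaffer, J.~P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.}, 8:1342--1347.

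\bibitem[Tarski(1955)]{tarski}
Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.}, 5:285--309.

\bibitem[Westfall et~al.(2013)]{westfallbretz}
Westfall, P.~H., Bretz, F., and Tobias, R.~D. (2013). Directional error rates of closed testing procedures. \emph{Stat. Biopharm. Res.}, 5:345--355.

\bibitem[Westfall and Young(1993)]{westfallyoung}
Westfall, P.~H. and Young, S.~S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We use three classical facts.
\begin{itemize}
\item \textbf{Anderson's inequality} \citep{anderson}. If $\eta$ and $\eta'$ are centered Gaussian vectors with $\cov(\eta)\preceq\cov(\eta')$, then $\P(\eta\in C)\geq\P(\eta'\in C)$ for every closed convex set $C=-C$.
\item \textbf{Pr\'ekopa's theorem} \citep{prekopa}. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
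\item \textbf{Total positivity} \citep{karlin}. A function $h\geq0$ is TP$_2$ if $h(t,v)h(t',v')\geq h(t,v')h(t',v)$ whenever $t<t'$ and $v<v'$. Products of TP$_2$ functions are TP$_2$. If $k$ and $h$ are TP$_2$, so is $(c,v)\mapsto\int k(c,t)h(t,v)\,dt$. A TP$_2$ family of probability densities is stochastically increasing in its parameter.
\end{itemize}
Lemmas \ref{lem:cert}--\ref{lem:leaf}, which are used below, are stated and proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Choose $u_1,\dots,u_N\in\mathbb R^N$ with $\langle u_i,u_j\rangle=R_{ij}$. Let $P_S$ be the orthogonal projection onto the span of $\{u_j:j\in S\}$. Writing $\eps_j=\langle u_j,\xi\rangle$ with $\xi$ standard normal, we have $\eps_j^S=\langle u_j,P_S\xi\rangle$. Hence $R^S_{ij}=\langle u_i,P_Su_j\rangle$.

Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^N$. From $B$ we construct a continuous process $(M_t)_{0\leq t\leq1}$ with $M_0=0$, and we write
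\[
m_j(t)=\theta_j+\langle u_j,M_t\rangle,\qquad U_t=\{j:\ m_j(t)=0\}.
\]
Start at $t_0=0$. If $M$ has been defined up to a stopping time $t_k<1$, continue it by
\[
M_t=M_{t_k}+(I-P_{U_{t_k}})(B_t-B_{t_k}),\qquad t_k\leq t\leq t_{k+1}.
\]
Here $t_{k+1}$ is the first time at which $m_j(t)=0$ for some $j\notin U_{t_k}$, or $1$ if there is no such time before $1$. For $j\in U_{t_k}$ we have $(I-P_{U_{t_k}})u_j=0$, so $m_j$ stays at zero. Thus $U_t$ increases with $t$, and the construction reaches time $1$ in at most $N+1$ steps.

Put $\mathcal G=\sigma(B)$, $U=U_1$, $m_j=m_j(1)$ and
\[
\eta_j=\Big\langle u_j,\int_0^1P_{U_t}\,dB'_t\Big\rangle .
\]

\textbf{Property 1.} The process
\[
\tilde B_t=\int_0^t(I-P_{U_v})\,dB_v+\int_0^tP_{U_v}\,dB'_v
\]
is a continuous martingale in the joint filtration of $B$ and $B'$. Its quadratic covariation is $\int_0^t\{(I-P_{U_v})^2+P_{U_v}^2\}\,dv=tI$. By L\'evy's characterization, it is a standard Brownian motion. The first integral equals $M_t$, so $m_j+\eta_j=\theta_j+\langle u_j,\tilde B_1\rangle$. This vector has law $\mathcal N(\theta,R)$.

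\textbf{Property 2.} If $j\in U$, then $m_j=0$ by definition. If $j\notin U$, the continuous path $m_j(t)$ starts at $\theta_j$ and has no zero in $[0,1]$. Hence $\theta_jm_j>0$.

\textbf{Property 3.} Given $\mathcal G$, the integrand $P_{U_t}$ is a deterministic step function, and $B'$ is still a Brownian motion. So $\int_0^1P_{U_t}\,dB'_t$ is conditionally centered Gaussian with covariance $\int_0^1P_{U_t}\,dt$. Since $U_t\subseteq U$, this covariance is $\preceq P_U$. Therefore $\cov(\eta\mid\mathcal G)\preceq R^U$.
\end{proof}

We record the case $N=1$ for later use. If $U=\emptyset$, then $\eta=0$. If $U=\{1\}$, the conditional variance of $\eta$ is one minus the time of the first zero of $m_1(t)$, and this lies in $(0,1]$ almost surely.

\subsection{Proof of Proposition \ref{prop:dunnett}}\label{app:dunnett}

\begin{proof}
Let $c\geq q$ be a critical function. It is positive on nonempty sets. The value $c(\emptyset)$ does not affect the procedure, so we reset it to $\min_jc(\{j\})>0$.

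By Assumption \ref{as:normal}, a comparison $j$ in leaf $l$ can be written as
\[
Z_j=\theta_j+\lambda_jg_l+\omega_j\xi_j,\qquad \lambda_j,\omega_j>0,\qquad\lambda_j^2+\omega_j^2=1 .
\]
Here $-g_l$ is the standardized error of the control mean, $\xi_j$ is that of the treatment mean, and all these variables are independent standard normals.

\textbf{Step 1: Decomposing the noise of the treatment arms.}
Apply the case $N=1$ of Lemma \ref{lem:key} to each variable $\theta_j/\omega_j+\xi_j$. Do so independently over $j$, and independently of the variables $g_l$ and $s_{(l)}$. This preserves the joint law of the test statistics. Condition on all the resulting $\sigma$-fields. We obtain a set $U$ such that, for $j$ in leaf $l$,
\begin{equation}\label{eq:reduced}
Z_j=\begin{cases}
\lambda_jg_l+\tilde\omega_j\tilde\xi_j,\quad\text{with }0<\tilde\omega_j\leq\omega_j,& j\in U,\\[2pt]
m_j+\lambda_jg_l,\quad\text{with }\theta_jm_j>0,& j\notin U.
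\end{cases}
\end{equation}
The numbers $m_j$ and $\tilde\omega_j$ are now fixed, and the $\tilde\xi_j$ are standard normals, independent of each other and of all $g_l$ and $s_{(l)}$. Condition also on the signs of $g_1,\dots,g_L$, and put $V_l=|g_l|$. It suffices to bound the conditional error probability by $\alpha$. For the rest of the proof, $\P$ denotes this conditional probability. The leaves remain independent under it.

\textbf{Step 2: Disjoint events on which there is no error.}
Call an index $j\notin U$ in leaf $l$ \emph{exposed} if $\theta_jg_l<0$. If $j\notin U$ is not exposed, then $\theta_jZ_j>0$ by \eqref{eq:reduced}. If $j$ is exposed, then
\[
\sgn(\theta_j)Z_j=\lambda_j\big(|m_j|/\lambda_j-V_l\big).
\]
Order the $k_l$ exposed indices of leaf $l$ by the values $|m_j|/\lambda_j$. Call these values $y_{l,1}\leq\dots\leq y_{l,k_l}$, and call the corresponding coefficients $\lambda_j$ by the names $a_{l,1},\dots,a_{l,k_l}$. Set $y_{l,0}=0$ and $y_{l,k_l+1}=\infty$. Let $Q_l$ be the maximum of $|Z_j|$ over the indices $j\in U$ in leaf $l$. For $t>0$ and $0\leq r\leq k_l$, define
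\begin{align*}
\mathcal A_l(t,r)&=\big\{Q_l\leq ts_{(l)};\ \ a_{l,i}(V_l-y_{l,i})\leq ts_{(l)}\text{ for }1\leq i\leq r;\ \ y_{l,r}\leq V_l<y_{l,r+1}\big\},\\
D_l(t,r)&=\P\big(Q_l\leq ts_{(l)};\ \ a_{l,i}V_l\leq ts_{(l)}\text{ for }1\leq i\leq r\big).
\end{align*}

For $\mathbf r=(r_1,\dots,r_L)$ with $0\leq r_l\leq k_l$, let $U(\mathbf r)$ consist of $U$ and the first $r_l$ exposed indices of each leaf $l$. Put $c_{\mathbf r}=c(U(\mathbf r))$, which is nondecreasing in each $r_l$.

Consider the event $\bigcap_l\mathcal A_l(c_{\mathbf r},r_l)$. On it, every $j\in U(\mathbf r)$ has $|T_j|\leq c_{\mathbf r}$, and every $j\notin U(\mathbf r)$ has $\theta_jT_j>0$. By Lemma \ref{lem:cert}, there is no error. These events are disjoint for different $\mathbf r$, because they place $(V_1,\dots,V_L)$ in disjoint boxes. Hence
\begin{equation}\label{eq:sum}
1-\P\big(\err(c)\big)\ \geq\ \sum_{\mathbf r}\prod_{l=1}^L\P\big(\mathcal A_l(c_{\mathbf r},r_l)\big).
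\end{equation}

\textbf{Step 3: Using the level of the test.}
For each $\mathbf r$, we claim that
\begin{equation}\label{eq:level}
\prod_{l=1}^LD_l(c_{\mathbf r},r_l)\geq1-\alpha .
\end{equation}
Put $\tilde\omega_j\tilde\xi_j=0$ for $j\notin U$. The product in \eqref{eq:level} is then the probability that $|\lambda_jg_l+\tilde\omega_j\tilde\xi_j|\leq c_{\mathbf r}s_j$ for all $j\in U(\mathbf r)$, where $l$ is the leaf of $j$. This probability is unaffected by the conditioning on signs, because negating $g_l$ and all $\tilde\xi_j$ in leaf $l$ preserves the event.

Without that conditioning, the vector $(\lambda_jg_l+\tilde\omega_j\tilde\xi_j)_{j\in U(\mathbf r)}$ is centered Gaussian. Its covariance is that of $(\eps_j)_{j\in U(\mathbf r)}$ minus a nonnegative diagonal matrix. Anderson's inequality, applied for fixed $s_{(1)},\dots,s_{(L)}$, and the bound $c\geq q$ now give \eqref{eq:level}.

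\textbf{Step 4: Counting fixed points.}
By the symmetry of the $\tilde\xi_j$, each leaf has the form required by Lemma \ref{lem:leaf}. That lemma supplies functions
\[
1=p_{l,0}(t)\geq p_{l,1}(t)\geq\dots\geq p_{l,k_l+1}(t)=0,
\]
each nondecreasing in $t$, such that
\[
\P\big(\mathcal A_l(t,r)\big)\geq\{p_{l,r}(t)-p_{l,r+1}(t)\}\,D_l(t,r).
\]
Together with \eqref{eq:sum} and \eqref{eq:level}, this gives
\begin{equation}\label{eq:fixed}
1-\P\big(\err(c)\big)\ \geq\ (1-\alpha)\sum_{\mathbf r}\prod_{l=1}^L\big\{p_{l,r_l}(c_{\mathbf r})-p_{l,r_l+1}(c_{\mathbf r})\big\}.
\end{equation}
It remains to show that the last sum is at least one.

Let $\zeta_1,\dots,\zeta_L$ be independent and uniform on $(0,1)$. Define a random map $F$ from the set of vectors $\mathbf r$ to itself by
\[
F_l(\mathbf r)=\#\{1\leq i\leq k_l:\ \zeta_l<p_{l,i}(c_{\mathbf r})\}.
\]
The product in \eqref{eq:fixed} is the probability that $F(\mathbf r)=\mathbf r$. So the sum is the expected number of fixed points of $F$.

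The map $F$ preserves the coordinatewise order, because $c_{\mathbf r}$ and the functions $p_{l,i}$ are nondecreasing. Its iterates starting from $\mathbf 0$ therefore increase, and they stop at a fixed point; this is the finite case of the theorem of \citet{tarski}. Hence $F$ always has at least one fixed point, and the sum is at least one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\begin{proof}
\textbf{Part 1.} Write $Z=m+\eta$ as in Lemma \ref{lem:key}, with $s$ independent of the whole construction. Consider the event
\[
\mathcal E=\big\{|\eta_j|\leq s\,c(U\cup\{j\})\text{ for all }j\in[N]\big\},
\]
and let $U'=U\cup\{j\notin U:\theta_jZ_j\leq0\}$.

For $j\in U$, we have $Z_j=\eta_j$. For $j\in U'\setminus U$, we have $m_jZ_j\leq0$, so $|Z_j|\leq|Z_j-m_j|=|\eta_j|$. On $\mathcal E$, every $j\in U'$ therefore satisfies $|T_j|\leq c(U\cup\{j\})\leq c(U')$. Every $j\notin U'$ has $\theta_jT_j>0$. By Lemma \ref{lem:cert}, there is no error on $\mathcal E$.

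Given $\mathcal G$ and $s$, the event $\mathcal E$ says that $\eta$ lies in a symmetric box. Apply property 3 of Lemma \ref{lem:key} and Anderson's inequality, and then integrate over $s$. On $\{U=S\}$, this gives
\[
\P(\mathcal E\mid\mathcal G)\geq\P\big(|\eps^S_j|\leq s\,c(S\cup\{j\})\text{ for all }j\in[N]\big).
\]
Taking expectations proves \eqref{eq:general}.

\textbf{Part 2.} If $S\subseteq S'$, then $P_S\preceq P_{S'}$, so $R^S\preceq R^{S'}$. Anderson's inequality gives $q^*(S)\leq q^*(S')$, so $q^*$ is a critical function. In particular, $q^*(S\cup\{j\})\geq q^*(S)$. By \eqref{eq:qstar}, each probability on the right of \eqref{eq:general} is then at most $\alpha$.

\textbf{Part 3.} It suffices to show that $\max_j|\eps^S_j|=\max_{j\in S}|\eps_j|$ for every $S$. This is clear for $S=\emptyset$ and $S=[N]$. Otherwise, put $J=[N]\setminus S$. For $\gamma\geq0$, define a vector $x^\gamma$ by
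\[
x^\gamma_S=\eps_S,\qquad x^\gamma_J=-(\Omega_{JJ}+\gamma I)^{-1}\Omega_{JS}\,\eps_S .
\]
The Gaussian regression formula says that $x^0=\eps^S$.

Let $\gamma>0$, and suppose that $\max_i|x^\gamma_i|$ is attained at some $j\in J$. Then
\[
(\Omega_{jj}+\gamma)|x_j^\gamma|=\Big|\sum_{i\neq j}\Omega_{ji}x_i^\gamma\Big|\leq\Omega_{jj}|x_j^\gamma|,
\]
which forces $x^\gamma=0$. In every case, then, $\max_i|x_i^\gamma|=\max_{i\in S}|\eps_i|$. Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:size}}

\begin{proof}
Call $j$ \emph{large} if $|\tau_j|\geq\delta$, and put $\tilde Z_j=\sgn(\theta_j)Z_j$ for such $j$. Let $r$ be the number of large indices with $\tilde Z_j\leq q(\hat S)$. A large index with $\tilde Z_j>q(\hat S)$ lies outside $\hat S$ and is declared with the correct sign. So failure implies $r\geq1$.

Every large index in $\hat S$ is counted by $r$, so $|\hat S|\leq N_0+r$. On failure, the union bound therefore gives $q(\hat S)\leq z_{\alpha/(2(N_0+r))}$, and hence
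\[
\sum_{j\text{ large}}\Phi(-\tilde Z_j)\ \geq\ \frac{r\alpha}{2(N_0+r)}\ \geq\ \frac{\alpha}{2(N_0+1)} .
\]
Let $n_*=\min_{w,l}n_{wl}$. For large $j$, we have $|\theta_j|\geq\delta\sqrt{n_*/2}/\sigma$ and $\E\,\Phi(-\tilde Z_j)=\Phi(-|\theta_j|/\sqrt2)$. By Markov's inequality, the probability of failure is at most
\[
\frac{2N(N_0+1)}{\alpha}\,\Phi\Big(-\frac{\delta\sqrt{n_*}}{2\sigma}\Big).
\]
Under \eqref{eq:size}, this is at most $\beta$.
\end{proof}

\subsection{Additional Lemmas}\label{app:lemmas}

\begin{lemma}[A certificate of no error]\label{lem:cert}
Let $c$ be a critical function. Suppose that some set $S$ satisfies $|T_j|\leq c(S)$ for all $j\in S$, and $\theta_jT_j>0$ for all $j\notin S$. Then $\err(c)$ does not occur.
\end{lemma}

\begin{proof}
If $S\subseteq S_k$, then $|T_j|\leq c(S)\leq c(S_k)$ for $j\in S$, so $S\subseteq S_{k+1}$. By induction, $S\subseteq\hat S$. Every declared index therefore lies outside $S$ and has the correct sign.
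\end{proof}

\begin{lemma}[Overshoot against a random threshold]\label{lem:over}
Let $V\geq0$ have a log-concave density. Let $H$ be a random variable whose conditional law given $V=v$ is stochastically increasing in $v$, on the interval where that density is positive. For $a>0$, the function
\[
y\mapsto\P\big(a(V-y)\leq H\mid V\geq y\big)
\]
is nondecreasing on $\{y\geq0:\P(V\geq y)>0\}$.
\end{lemma}

\begin{proof}
Let $y<y'$ belong to this set. For $u\in(0,1)$, let $v_u$ and $v'_u$ be the $u$-quantiles of $V$ given $V\geq y$ and given $V\geq y'$. Truncating at a higher point increases $V$ stochastically, so $v_u\leq v'_u$.

The survival function of $V$ is log-concave by Pr\'ekopa's theorem. So $\P(V\geq y+e)/\P(V\geq y)$ is nonincreasing in $y$ for each $e\geq0$. This gives $v'_u-y'\leq v_u-y$.

The two inequalities together imply
\[
\P\big(H\geq a(v'_u-y')\mid V=v'_u\big)\ \geq\ \P\big(H\geq a(v_u-y)\mid V=v_u\big).
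\]
Integrating over $u\in(0,1)$ proves the lemma.
\end{proof}

\begin{lemma}[One leaf]\label{lem:leaf}
Let $V$ be the absolute value of a standard normal variable. Let $\xi_j$ be finitely many standard normal variables, and let $s=1$ or $\nu s^2\sim\chi^2_\nu$ with $\nu\geq1$ and $s>0$. Suppose that all these variables are independent. Put $Q=\max_j|\lambda_jV+\omega_j\xi_j|$, where $\lambda_j,\omega_j>0$. Fix $a_1,\dots,a_k>0$ and $0=y_0\leq y_1\leq\dots\leq y_k<y_{k+1}=\infty$. For $t>0$ and $0\leq r\leq k$, define
\begin{align*}
\mathcal E_r(t)&=\{Q\leq ts;\ \ a_i(V-y_i)\leq ts\text{ for }1\leq i\leq r\},\\
D(t,r)&=\P(Q\leq ts;\ \ a_iV\leq ts\text{ for }1\leq i\leq r).
\end{align*}
Then there are functions $1=p_0(t)\geq p_1(t)\geq\dots\geq p_{k+1}(t)=0$, each nondecreasing in $t$, such that
\begin{equation}\label{eq:leaf}
\P\big(\mathcal E_r(t),\ y_r\leq V<y_{r+1}\big)\ \geq\ \{p_r(t)-p_{r+1}(t)\}\,D(t,r).
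\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Shape of the conditional laws.}
Let $\phi$ be the standard normal density. For $x>0$ and $v\geq0$, put
\[
h_r(x,v)=2\phi(v)\prod_j\P(|\lambda_jv+\omega_j\xi_j|\leq x)\prod_{i=1}^r\mathbf 1\{a_i(v-y_i)\leq x\}.
\]
Each factor is log-concave in $(x,v)$. For the probabilities, this follows from Pr\'ekopa's theorem.

Each factor is also TP$_2$. This is immediate for $\phi(v)$ and for the indicators. The density of $|\lambda_jv+\omega_j\xi_j|$ at $z>0$ is a function of $z$, times a function of $v$, times $\cosh(\lambda_jvz/\omega_j^2)$. It is therefore TP$_2$ in $(z,v)$. Composing it with the TP$_2$ kernel $\mathbf 1\{z\leq x\}$ shows that its distribution function is TP$_2$ in $(x,v)$. So $h_r$ is log-concave and TP$_2$.

Given $\mathcal E_r(t)$, the variable $V$ has density proportional to $f_r(t,v)=\E\,h_r(ts,v)$. When $s$ is random, the density of $ts$ at $x$ is proportional to $t^{-\nu}x^{\nu-1}\exp\{-\nu x^2/(2t^2)\}$. This is log-concave in $x$ and TP$_2$ in $(t,x)$. Whether $s$ is random or equal to one, we conclude the following.
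\begin{itemize}
\item[(a)] The function $f_r$ is TP$_2$ in $(t,v)$.
\item[(b)] Given $\mathcal E_r(t)$, the variable $V$ has a log-concave density, and the conditional law of $H=ts$ given $V=v$ is stochastically increasing in $v$. So Lemma \ref{lem:over} applies under $\P(\,\cdot\mid\mathcal E_r(t))$.
\end{itemize}

\textbf{Step 2: The weights.}
Put $G_r(y)=\P(\mathcal E_r(t),V\geq y)=\int_y^\infty f_r(t,v)\,dv$, suppressing $t$ in the notation. For $1\leq r\leq k+1$, define
\[
\kappa_r(t)=\frac{G_{r-1}(y_r)}{G_{r-1}(y_{r-1})},\qquad p_r(t)=\prod_{i=1}^r\kappa_i(t),
\]
with $0/0=0$. Then $0\leq\kappa_r\leq1$ and $\kappa_{k+1}=0$.

If the denominator of $\kappa_r$ is positive at $t$, it is positive at every larger value. On that range, $\kappa_r(t)=\P(V\geq y_r\mid\mathcal E_{r-1}(t),V\geq y_{r-1})$ is nondecreasing by (a). Below that range, $\kappa_r$ is zero. Hence each $p_r$ is nondecreasing in $t$.

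The left side of \eqref{eq:leaf} equals $G_r(y_r)-G_r(y_{r+1})=G_r(y_r)(1-\kappa_{r+1})$. Also, $p_r-p_{r+1}=p_r(1-\kappa_{r+1})$. It therefore suffices to prove that
\begin{equation}\label{eq:target}
G_r(y_r)\geq p_r(t)\,D(t,r).
\end{equation}
For $r=0$ this is an equality, and it is trivial when $p_r(t)=0$. So assume that $r\geq1$ and $p_r(t)>0$. Then $G_{i-1}(y_i)>0$ for all $1\leq i\leq r$.

\textbf{Step 3: Moving the points $y_i$ back to zero.}
For $1\leq i\leq r$, $0\leq y\leq y_i$ and $a>0$, define
\[
b_i(y,a)=\P\big(a(V-y)\leq ts\mid\mathcal E_{i-1}(t),\ V\geq y\big).
\]
By (b) and Lemma \ref{lem:over}, this is nondecreasing in $y$. Since
\[
G_i(y_i)=b_i(y_i,a_i)\,G_{i-1}(y_i)=b_i(y_i,a_i)\,\kappa_i(t)\,G_{i-1}(y_{i-1}),
\]
we have
\begin{equation}\label{eq:product}
G_r(y_r)=G_0(0)\,p_r(t)\prod_{i=1}^rb_i(y_i,a_i).
\end{equation}

Let $\bar a_i=\max\{a_i,\dots,a_r\}$. For $1\leq i<r$,
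\[
b_i(y_i,a_i)\,b_{i+1}(y_{i+1},\bar a_{i+1})\ \geq\ b_i(y_i,a_i)\,b_{i+1}(y_i,\bar a_{i+1})\ =\ b_i(y_i,\bar a_i).
\]
The inequality is the monotonicity in $y$. The equality is the multiplication rule for conditional probabilities, since $\mathcal E_i(t)=\mathcal E_{i-1}(t)\cap\{a_i(V-y_i)\leq ts\}$.

Apply this for $i=r-1,\dots,1$, and then use the monotonicity in $y$ once more:
\[
\prod_{i=1}^rb_i(y_i,a_i)\ \geq\ b_1(y_1,\bar a_1)\ \geq\ b_1(0,\bar a_1)\ =\ \frac{D(t,r)}{G_0(0)} .
\]
Substituting into \eqref{eq:product} proves \eqref{eq:target}.
\end{proof}

\end{document}
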